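# Simpler Proofs for Two Attacks on Statistical Disclosure Control Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator who answers linear queries about an $n$-bit database too accurately gives the database away. Dwork and Yekhanin proved two theorems of this kind. The first recovers all but $o(n)$ bits from $n$ subset sums, each carrying $o(\sqrt n)$ noise. The second recovers any chosen bit from $p-1$ uniform, pairwise independent queries with coefficients in $\{0,\dots,p-1\}$, where $p$ is prime. It needs a sufficient majority of the responses to have noise that is small relative to $p$, and allows the others to be arbitrary.

We give self-contained proofs of both theorems at full strength. For the first, a single induction replaces the Fourier analysis and handles correctness and running time together. For the second, we change the queries so that the true answers lie on a line modulo $p$ if the bit is 0, and on a parabola if it is 1. Polynomial reconstruction then gives way to a yes-or-no test, and the running time falls from $O(p^4)$ to $O(p^2)$.

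## 1 Introduction

The custodian of a sensitive data set is asked to publish facts about a group while concealing facts about its members. A census bureau, for instance, should report how many households in a district receive public assistance, but not which ones. A common remedy is to perturb each published number, and it is natural to ask how large the perturbation has to be.

Dinur and Nissim [2] approached this question through *reconstruction attacks*, which turn sufficiently accurate statistics back into individual records. Such attacks are among the basic arguments for a formal treatment of privacy (see the survey [4]), so it is useful to have short proofs that they work. This paper gives such proofs for the two attacks of Dwork and Yekhanin [5].

### 1.1 Results and Earlier Work

The attack of [2] asks $O(n\log^2 n)$ random subset-sum queries, tolerates $o(\sqrt n)$ noise, and solves a linear program. Dwork and Yekhanin reduced the cost to $n$ queries and $O(n\log n)$ time. Their proof uses the characters of $\mathbb Z_2^k$, Fourier inversion, Parseval's identity, and a fast transform algorithm. Kasiviswanathan, Rudelson and Smith [8] present the argument for general query matrices, in terms of least squares and the least singular value.

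Our first proof rests on one observation. The responses to a suitable list of queries can be converted into responses about the two halves of the database, and *the conversion halves the total squared error*. Repeating it brings us down to single bits. For $n$ a power of two, the queries are those of [5], given by Sylvester's construction [11], and the conversion is the familiar step of the fast Walsh–Hadamard transform. The simplification here is therefore in the analysis, which needs no facts about transforms or matrices. We also keep to exactly $n$ queries for every $n$, whereas padding to a power of two can nearly double their number.

Dwork, McSherry and Talwar [3] used linear programming to tolerate a constant fraction of arbitrary responses, and De [1] extended their analysis to other query matrices. The second theorem of [5] tolerates a fraction approaching $1/2$, at the price of larger coefficients and a tighter bound on the noise in the remaining responses. Haitner, Mazor, Silbak and Tsfadia [7] go beyond $1/2$ for a different task, in which the adversary already knows every bit but the target and asks $\tilde O(n^3)$ queries.

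The only earlier proof of this second theorem known to us is the original one, which adapts the self-corrector of Gemmell and Sudan [6]. It proceeds as follows.

1. Scale the target bit by $(p-1)/2$ and make it the constant term of an unknown quadratic polynomial.
2. Search the $p^3$ quadratics for one that fits the responses.
3. Show that two fitting quadratics differ by a small constant.
4. Evaluate the polynomial found at zero, and round away that constant.

Our second proof makes the bit the *leading* coefficient. The adversary then only has to ask whether some line fits the responses. The scaling, the approximate uniqueness statement, the evaluation and the rounding all disappear.

We retain from [5] the reduction modulo $p$ and the count of points at which a quadratic takes small values. Two other ideas have precedents. Keeping a secret in the leading coefficient is a folklore variant of Shamir's scheme [10]. Disturbing one coordinate and testing whether linear structure survives is also the idea of Regev's search-to-decision reduction [9]. No result from these works is used in the proofs.

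## 2 Preliminaries

We work in the model of [2, 5]. A database is a vector $d\in\{0,1\}^n$.

**Definition 1.** A *query* is a vector $q\in\mathbb Z^n$, and its *true answer* is $q\cdot d$. A curator returns a real number $r$, whose *noise* is $|r-q\cdot d|$. The curator may be randomized and may remember earlier queries.

**Definition 2.** An adversary achieves a *blatant privacy violation* if, for every $d$, it outputs a vector differing from $d$ in $o(n)$ positions, except with negligible probability.

**Definition 3.** A curator is *$(1-\delta)$-non-private* against an adversary if, for every $d$ and every $i\in[n]$, the adversary on input $i$ outputs $d_i$ with probability at least $1-\delta$.

We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ when submitting queries. A random list of queries is *2-independent* if every two of its entries are independent and uniform in $\mathbb F_p^n$.

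Both adversaries are non-adaptive. As in [5], running time refers to the processing of the responses, and excludes writing down the queries. Arithmetic operations, comparisons and rounding have unit cost.

## 3 Halving Attack: $n$ Queries, $o(\sqrt n)$ Noise, $O(n\log n)$ Time

In this section we prove Theorem 1 of [5], with an explicit error bound.

**Theorem 1.** *There is a deterministic adversary that asks $n$ queries with coefficients in $\{0,1\}$, runs in $O(n\log n)$ time, and has the following property. For every $E\ge0$, if all responses have noise at most $E$, then its output differs from $d$ in at most $21E\sqrt n$ positions. In particular, it achieves a blatant privacy violation whenever $E=o(\sqrt n)$.*

### 3.1 The Halving Step

For $N$ a power of two, define a list $L_N$ of $N$ vectors in $\{\pm1\}^N$. The list $L_1$ consists of the vector $(1)$. The list $L_{2N}$ consists of $(s,s)$ and $(s,-s)$ for all $s\in L_N$. Each list contains the all-ones vector $\mathbf 1$.

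**Lemma 1.** *Let $x\in\mathbb R^N$. From estimates of the numbers $s\cdot x$, $s\in L_N$, with total squared error $T$, one can compute an estimate of $x$ with total squared error $T/N$, using $2N\log_2N$ arithmetic operations.*

*Proof.* For $N=1$ there is nothing to do. For length $2N$, split $x$ into halves $x',x''$. For each $s\in L_N$ we hold two numbers
$$s\cdot x'+s\cdot x''+\alpha\qquad\text{and}\qquad s\cdot x'-s\cdot x''+\beta,$$
where $\alpha,\beta$ are the errors. Their half-sum estimates $s\cdot x'$ and their half-difference estimates $s\cdot x''$. The two new squared errors add up to
$$\Big(\frac{\alpha+\beta}2\Big)^2+\Big(\frac{\alpha-\beta}2\Big)^2=\frac{\alpha^2+\beta^2}2.$$
Thus $4N$ operations produce two instances of length $N$, with combined squared error $T/2$. By induction, solving both gives total squared error $T/(2N)$, at an overall cost of $4N+4N\log_2N=4N\log_2(2N)$. □

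### 3.2 The Attack

*Proof of Theorem 1.* Following the binary expansion of $n$, cut the database into blocks whose lengths are distinct powers of two. The adversary treats a block $x$ of length $N$ as follows.

- For each $s\in L_N$, it asks for the sum of the bits of $x$ at the positions where $s$ equals $+1$. Call the response $r_s$.
- It applies Lemma 1 to the numbers $2r_s-r_{\mathbf 1}$, and rounds each coordinate of the result to the nearer of 0 and 1.

Over all blocks this takes $n$ queries and $O(n\log n)$ time.

Each number $2r_s-r_{\mathbf 1}$ is within $3E$ of $s\cdot x$, so the lemma returns an estimate with total squared error at most $9E^2$. A wrongly rounded coordinate contributes at least $1/4$ to this total. The block therefore has at most $\min(36E^2,N)\le 6E\sqrt N$ wrong bits. The sum over the blocks is at most
$$6E\sqrt n\,\big(1+2^{-1/2}+2^{-1}+\cdots\big)\le 21E\sqrt n.\qquad\square$$

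### 3.3 Summary of the First Proof

The Fourier proof needs an inversion formula, a norm identity, and a fast algorithm. Lemma 1 supplies all three in one induction, from an identity about two real numbers. The adversary never fails and does not need to know $E$.

## 4 Line-or-Parabola Attack: Almost Half of the Responses Arbitrary, $p-1$ Queries, $O(p^2)$ Time

In this section we prove Theorem 2 of [5], with a smaller running time.

**Theorem 2.** *Let $p$ be a prime, and let $0<\epsilon\le 1/2$, $e\ge0$ and $0<\delta<1/2$ satisfy*
$$2\sqrt{(p-1)/\delta}+8e+3\le 2\epsilon(p-1).\tag{1}$$
*Put $m=(1/2+\epsilon)(p-1)-\sqrt{(p-1)/\delta}$. Suppose that whenever a curator is given a 2-independent list of $p-1$ queries, with probability at least $1-\delta$ it answers at least $m$ of them with noise at most $e$. Then the curator is $(1-\delta)$-non-private against an adversary that asks $p-1$ queries and runs in $O(p^2)$ time.*

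The statement in [5] also lists the condition $e<(p-1)/8$, which follows from (1). In terms of $m$, condition (1) reads
$$2m-(p-1)\ge 8e+3.\tag{2}$$

As observed in [5], the hypothesis covers curators who commit to all their answers in advance.

**Corollary 1.** *Let $p,\epsilon,e,\delta$ be as in Theorem 2. Suppose that a curator fixes a response to every query in $\{0,\dots,p-1\}^n$ before the interaction, and that at least a $1/2+\epsilon$ fraction of these responses have noise at most $e$. Then the conclusion of Theorem 2 holds.*

*Proof.* On a 2-independent list of $p-1$ queries, the number of responses with noise at most $e$ has mean at least $(1/2+\epsilon)(p-1)$ and variance at most $p-1$. By Chebyshev's inequality it is below $m$ with probability at most $\delta$. □

### 4.1 The Attack

The adversary walks along a random line and adds $t^2$ to the $i$th coordinate of the $t$th query. The added term shows up in the true answers exactly when $d_i=1$.

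Say that a function $g:\mathbb F_p\to\mathbb F_p$ *matches* a response $r_t$ if $r_t$ is within $e$ of an integer congruent to $g(t)$ modulo $p$. A *line* is a function $a+bt$ with $a,b\in\mathbb F_p$.

*Proof of Theorem 2.* Let $w$ be the $i$th unit vector. The adversary takes two steps.

- It picks independent uniform $u,v\in\mathbb F_p^n$ and obtains responses $r_t$ to the queries
$$q_t=(u+tv+t^2w)\bmod p,\qquad t=1,\dots,p-1.$$
- It outputs 0 if some line matches at least $m$ responses, and 1 otherwise.

For $s\ne t$, the map $(u,v)\mapsto(q_s,q_t)$ is a bijection, so the queries are 2-independent. Modulo $p$, the true answer to $q_t$ is
$$g(t)=u\cdot d+(v\cdot d)\,t+d_i\,t^2.$$
Hence, with probability at least $1-\delta$, the function $g$ matches at least $m$ responses. We show that the output is correct whenever this happens.

If $d_i=0$, then $g$ is a line and the output is 0.

If $d_i=1$, suppose that a line $\ell$ also matches at least $m$ responses. By (2), there are at least $8e+3$ values of $t$ at which both $g$ and $\ell$ match. At each of them, $g(t)-\ell(t)$ is congruent to an integer in $[-2e,2e]$. There are at most $4e+1$ such integers, and the monic quadratic $g-\ell$ takes each value at most twice. This allows at most $8e+2$ values of $t$, a contradiction. So the output is 1.

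It remains to bound the time. Trying all $p^2$ lines takes $O(p^3)$ steps, which already gives the theorem as stated in [5]. To obtain $O(p^2)$, fix the slope $b$. For each $t$, the intercepts $a$ such that $a+bt$ matches $r_t$ form a cyclic interval, and thus at most two disjoint intervals of $\{0,\dots,p-1\}$. In an array of zeros, add $1$ at the start of each interval and subtract $1$ just after its end. The prefix sums give the number of matches for every $a$, in $O(p)$ time per slope. □

### 4.2 Summary of the Second Proof

Noise of size $e$ can blur the constant term of a polynomial, since shifting every answer by a small constant is a permitted distortion. An attack that stores the bit in the constant term must therefore magnify it, bound the ambiguity, and round. Under the hypothesis of Theorem 2, no such ambiguity affects the leading coefficient. Once the bit is stored there, the proof needs only that two large majorities overlap and that a line meets a parabola at most twice.
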